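\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\bH}{\boldsymbol{\mathcal{H}}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\ob}{\overline{\beta}}

\title{Greedy Projective Splitting without a Safeguard:\\ Failure, and Repair by Overrelaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-iterative projective splitting finds a zero of a sum of monotone operators while processing only some of them at each iteration. Johnstone and Eckstein proposed to process the operator whose term in the separating function is most negative. Their theory needs a safeguard that revisits every operator within a fixed number of iterations, but their experiments omit it. We show that whether it can be omitted depends on the relaxation parameter. The unsafeguarded greedy rule can converge to a non-solution of a strongly convex quadratic problem, for every constant relaxation parameter in $(0,2)$. If instead all operators with nonpositive terms are processed, failure is possible up to relaxation $1$ and impossible beyond it. The squared residuals then satisfy the standard summability bound of the synchronous method, up to a factor depending only on the relaxation. The one-operator greedy rule also needs no safeguard, almost surely, if its relaxation parameters are drawn independently from any nonconstant distribution with compact support in $[1,2)$. In both positive results, an operator may be processed only finitely often.
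\end{abstract}

\section{Introduction}

Let $n\ge2$, let $\calH_0,\dots,\calH_{n-1}$ be real Hilbert spaces, and put $\calH_n=\calH_0$. We seek $z\in\calH_0$ with
\begin{equation}\label{prob}
0\in\sum_{i=1}^{n-1}G_i^*T_i(G_iz)+T_n(z),
\end{equation}
where each $T_i$ is maximal monotone on $\calH_i$ and each $G_i:\calH_0\to\calH_i$ is bounded and linear. When the $T_i$ are subdifferentials, \eqref{prob} is the optimality condition of a composite convex minimization problem.

Projective splitting originates with Eckstein and Svaiter \cite{ES08,ES09}, and the treatment of the maps $G_i$ comes from \cite{ACS}. The method stores a pair $(x_i,y_i)$ in the graph of each $T_i$. The pairs define a halfspace containing the primal-dual solutions, and the iterate is projected onto it with a relaxation parameter $\beta_k\in(0,2)$. Combettes and Eckstein \cite{CE} showed that an iteration need only recompute the pairs of some of the operators, or \emph{blocks}, provided that every block is processed at least once in any $M$ consecutive iterations. This coverage condition persists in later work \cite{Eck,JE,BC,Mad}. Combettes and Madariaga \cite{CM1,CM2} developed stochastic versions in which the blocks are sampled at random. They also introduced random relaxation parameters into this framework.

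Johnstone and Eckstein \cite[Section 5.3]{JE} proposed a greedy way to choose the block, derived for $\beta_k=1$. They secure its convergence by a safeguard that enforces the coverage condition. In their experiments the greedy rule beats cyclic and random selection, and it is run with the safeguard switched off \cite[Section 6.3]{JE}. We ask whether the unsafeguarded method converges and, more generally, whether the quantities it monitors can replace the coverage condition. We know of no earlier result on either question.

\subsection{Intuition: why the relaxation parameter matters}

With $G_n=I$ and $w_n=-\sum_{i<n}G_i^*w_i$, the halfspace is $\{\varphi\le0\}$, where
\begin{equation}\label{phi}
\varphi(z,w_1,\dots,w_{n-1})=\sum_{i=1}^n\ip{G_iz-x_i}{y_i-w_i}.
\end{equation}
Call the $i$th term the \emph{score} of block $i$. It can be computed without evaluating $T_i$. Processing a block makes its score nonnegative, and the greedy rule processes the block of lowest score.

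This resembles the most-violated-constraint rule for linear inequalities \cite{MS}, which needs no safeguard. A score, however, does not measure violation. It can be almost zero when $(x_i,y_i)$ is far from $(G_iz,w_i)$, and such a stale block is then invisible to the rule.

What does distinguish a stale block is the sensitivity of its score. To first order, a step changes a score by at most a constant times the step length times the distance from $(x_i,y_i)$ to $(G_iz,w_i)$. If one block is stale and the others are nearly solved, the stale block therefore absorbs almost all of the decrease in $\varphi$. An exact projection lowers $\varphi$ to zero and can leave the stale score slightly positive forever. An overrelaxed projection goes past zero by a fixed fraction and so exposes the block.

It remains to show that very stale blocks cannot be exposed too often. The usual argument bounds staleness by the last $M$ step lengths, and it is unavailable here. We use instead that the point $\hat p=(x_n,y_1,\dots,y_{n-1})$ lies on the hyperplane $\{\varphi=0\}$. A projection never moves the iterate away from $\hat p$, so total staleness does not accumulate, however long a block waits.

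\subsection{Summary of Contributions}

We study the greedy rule and the \emph{sign rule}, which processes every block whose score is nonpositive. Neither has a safeguard.
\begin{enumerate}
\item Both rules can converge to a non-solution when $\beta_k\le1$. The greedy rule can also do so for each constant $\beta\in(1,2)$ (Theorem~\ref{thmFail}).
\item With any fixed amount of overrelaxation, the sign rule has square-summable residuals. The bound is the standard one for the method that processes all blocks at every iteration, times a factor depending only on the overrelaxation (Theorem~\ref{thmSign}).
\item The greedy rule has square-summable residuals, in expectation, when $\beta_k\ge1$ is random. A coin flip between $1$ and $1.1$ is enough. Block selection itself stays deterministic (Theorem~\ref{thmGreedy}).
\item In both positive cases, all weak cluster points of the points $\hat p$ are primal-dual solutions. The whole sequence converges weakly under a closed-range condition, which is automatic in finite dimension and when all $G_i=I$. For convex minimization, its primal part converges weakly without that condition (Theorem~\ref{thmIter}).
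\end{enumerate}

The closest rate results are those of Machado \cite{Mac} and of Johnstone and Eckstein \cite{JErates}, in which every block is processed at every iteration. Reusing old evaluations until a test fails is familiar from lazy gradient methods \cite{LAG}. In projective splitting, one could reprocess each pair that violates inequality \eqref{fresh} below for a fixed $\sigma>0$. The synchronous analysis then applies unchanged and gives a bound of order $\sigma^{-2}$. The sign rule is the case $\sigma=0$ of this test, where that argument gives nothing and, without overrelaxation, the conclusion is false.

We do not treat communication delays. Our bounds count iterations and do not quantify the operator evaluations saved. The constant in Theorem~\ref{thmGreedy} is exponential in $n$. We do not know whether this dependence, or the closed-range condition, can be removed.

\section{Mathematical Preliminaries}

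\subsection{Notation}

Let $\bH=\calH_0\times\dots\times\calH_{n-1}$ with the product norm, and write its elements as $p=(z,w_1,\dots,w_{n-1})$. We keep the conventions for $G_n$ and $w_n$ used in \eqref{phi}. Set
\[
Gz=(G_1z,\dots,G_{n-1}z),\qquad \kappa^2=1+\|G\|^2,\qquad P_ip=(G_iz,-w_i)\in\calH_i^2 .
\]
Then $\sum_{i=1}^n\|P_ip\|^2\le\kappa^2\|p\|^2$. For a pair $(a,b)\in\calH_i^2$, put $q(a,b)=\ip ab$ and $J(a,b)=(b,a)$, so that
\begin{equation}\label{expand}
q(\zeta+\zeta')=q(\zeta)+\ip{J\zeta}{\zeta'}+q(\zeta'),\qquad |q(\zeta')|\le\tfrac12\|\zeta'\|^2 .
\end{equation}
We write $t^+=\max\{t,0\}$. For a real sequence $t=(t_k)$, we write $\|t\|_K=(\sum_{k=1}^Kt_k^2)^{1/2}$.

In \cite{JE} the norm of $\bH$ has a weight $\gamma>0$ on $\|z\|^2$. Replacing $z$, $x_i$, $T_i$ by $\sqrt\gamma z$, $\sqrt\gamma x_i$, $T_i(\cdot/\sqrt\gamma)$ removes the weight and multiplies all scores by $\sqrt\gamma$. Our choice $\gamma=1$ thus loses no generality.

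\subsection{Assumptions on Problem \eqref{prob}}

\begin{assumption}\label{assProb}
The $T_i$ are maximal monotone, the $G_i$ are bounded and linear, and the Kuhn--Tucker set
$\calS=\{p\in\bH: w_i\in T_i(G_iz),\ i=1,\dots,n\}$ is nonempty.
\end{assumption}

The set $\calS$ is closed and convex \cite[Lemma 2]{JE}, and the first component of each of its points solves \eqref{prob}. We use the following closedness property.

\begin{fact}[{\cite[Proposition 2.4]{ACS}}]\label{factACS}
Let $y_i^k\in T_ix_i^k$ for all $i$ and $k$. Suppose that $\sum_{i=1}^nG_i^*y_i^k\to0$ and that $x_i^k-G_ix_n^k\to0$ for $i<n$. If $(x_n^k,y_1^k,\dots,y_{n-1}^k)$ converges weakly, then its limit is in $\calS$.
\end{fact}

\subsection{The Hyperplane and the Scores}

Fix pairs with $y_i\in T_ix_i$, and define the \emph{offset} of block $i$ at $p$ by
\[
r_i(p)=(G_iz-x_i,\;y_i-w_i)=P_ip+(-x_i,y_i).
\]
Its score is $q(r_i(p))$. Put
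\[
v=\sum_{i=1}^nG_i^*y_i,\qquad u_i=x_i-G_ix_n\quad(i<n),\qquad \hat p=(x_n,y_1,\dots,y_{n-1}).
\]
Part 1 of the next lemma is standard; see \cite[Lemma 4]{JE}.

\begin{lemma}\label{lemPlane}
Let $p\in\bH$ and write $r_i(p)=(a_i,b_i)$.
\begin{enumerate}
\item The function $\varphi$ is affine and nonpositive on $\calS$, and $\nabla\varphi=(v,u)=\sum_iP_i^*Jr_i(p)$.
\item We have $\varphi(\hat p)=0$, $\;p-\hat p=(a_n,-b_1,\dots,-b_{n-1})$, and $a_i=G_ia_n-u_i$ for $i<n$. Moreover, $\|P_i(p-\hat p)-r_i(p)\|\le\|\nabla\varphi\|$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For arbitrary pairs $\zeta_i=(a_i,b_i)$, with $a=(a_i)_{i<n}$ and $b=(b_i)_{i<n}$,
\begin{equation}\label{adjoint}
\sum_{i=1}^nP_i^*J\zeta_i=(G^*b+b_n,\;Ga_n-a).
\end{equation}
For $\zeta_i=r_i(p)$, the left side is the gradient of $\varphi$ at $p$ by \eqref{expand}. The right side is $(v,u)$, which does not depend on $p$. On $\calS$ each score is nonpositive by monotonicity. Part 2 follows from the definitions, which give $r_i(\hat p)=(-u_i,0)$ for $i<n$ and $r_n(\hat p)=(0,v)$.
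\end{proof}

We measure offsets in a norm suggested by \eqref{adjoint}. For $(a,b)\in\calH_i^2$ let
\[
\wn{(a,b)}^2=\begin{cases}2\|a\|^2+2\kappa^2\|b\|^2,&i<n,\\ 2\kappa^2\|a\|^2+2\|b\|^2,&i=n.\end{cases}
\]
For a family $\zeta_I=(\zeta_i)_{i\in I}$ let $\wn{\zeta_I}^2=\sum_{i\in I}\wn{\zeta_i}^2$. We omit $I$ when it is $\{1,\dots,n\}$.

\begin{lemma}\label{lemNorm}
For any family $\zeta_I$ and any $h\in\bH$,
\[
\|\zeta_i\|\le\wn{\zeta_i}\le\sqrt2\kappa\|\zeta_i\|,\qquad
\Big\|\sum_{i\in I}P_i^*J\zeta_i\Big\|\le\wn{\zeta_I},\qquad
\wn{(P_ih)_{i\in I}}\le2\kappa^2\|h\|,
\]
and
\begin{equation}\label{sens}
\Big|\sum_{i\in I}\big(q(\zeta_i+P_ih)-q(\zeta_i)\big)\Big|\le\|h\|\big(\wn{\zeta_I}+2\kappa^2\|h\|\big).
\end{equation}
\end{lemma}

\begin{proof}
The first estimate holds because $\kappa\ge1$, and it implies the third. The second follows from \eqref{adjoint} with $\zeta_i=0$ for $i\notin I$. Summing \eqref{expand} over $I$ and using the second estimate gives \eqref{sens}.
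\end{proof}

\section{The Algorithm}

\subsection{Algorithm Definition}

The following is the block-iterative method of \cite[Algorithm 3]{JE}, started with one pass over all blocks.

\begin{algorithm}\label{alg}
Choose $p^1\in\bH$ and $\ob\in[1,2)$, and let $I_1=\{1,\dots,n\}$. For $k=1,2,\dots$:
\begin{enumerate}
\item For $i\in I_k$, \emph{process} block $i$: compute from $p^k$ a new pair with $y_i^k\in T_ix_i^k$. For $i\notin I_k$, keep the previous pair.
\item Let $\varphi_k$ and $\hat p^k$ be the function $\varphi$ and the point $\hat p$ of the current pairs. Put $\phi_k=\varphi_k(p^k)$ and $g_k=\|\nabla\varphi_k\|$.
\item Choose $\beta_k\in(0,\ob]$ and set $p^{k+1}=p^k-\alpha_k\nabla\varphi_k$, where $\alpha_k=\beta_k\phi_k^+/g_k^2$.
\item Choose a nonempty set $I_{k+1}\subseteq\{1,\dots,n\}$.
\end{enumerate}
\end{algorithm}

The output is $\hat p^k$. Its accuracy is measured by the \emph{residual} $g_k$, where
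\[
g_k^2=\Big\|\sum_{i=1}^nG_i^*y_i^k\Big\|^2+\sum_{i<n}\|x_i^k-G_ix_n^k\|^2 .
\]
If $g_k=0$, then $\hat p^k\in\calS$ and one may stop. To avoid separate cases, we set $\alpha_k=0$ and let the algorithm continue.

\subsection{Two Selection Rules}

Let $r_i^k$ and $s_i^k$ be the offsets of the pair $(x_i^k,y_i^k)$ at $p^k$ and at $p^{k+1}$, respectively. Thus $r_i^{k+1}=s_i^k$ for $i\notin I_{k+1}$.

\medskip\noindent\textbf{Greedy rule.} Fix a proper subset $A$ of $\{1,\dots,n\}$, possibly empty. Set $I_{k+1}=A\cup\{i\}$, where $i$ minimizes $q(s_i^k)$ over the blocks outside $A$. Break ties in favor of a least recently processed block.

\medskip\noindent\textbf{Sign rule.} Let $I_{k+1}$ contain every $i$ with $q(s_i^k)\le0$. Further blocks may be added at will. The \emph{minimal} sign rule adds none.

\medskip
With $A=\emptyset$, the greedy rule is that of \cite[Section 5.3]{JE} without its safeguard. The set $A$ accommodates inexpensive blocks that are always processed, as in the experiments of \cite{JE}. The sign rule can be run as a greedy rule that postpones the projection until no unprocessed block has a nonpositive score.

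\section{Convergence Analysis}

\subsection{Algorithm Assumptions}

We require one property of the procedure that processes a block.

\begin{assumption}\label{assFresh}
There is $\sigma\in(0,\frac12]$ such that
\begin{equation}\label{fresh}
q(r_i^k)\ge\sigma\|r_i^k\|^2\qquad\text{for all $k\ge1$ and $i\in I_k$.}
\end{equation}
\end{assumption}

This covers the procedures of \cite{JE} when their stepsizes $\rho$ stay in a compact subset of $(0,\infty)$. To see this, write $r_i^k=(a,b)$. An exact backward step gives $a=\rho b$. The relative error criteria of \cite[Assumption 4]{JE} bound $\ip ab$ below by fixed multiples of both $\|a\|^2$ and $\|b\|^2$. If $T_i$ is $L_i$-Lipschitz, the two forward steps
\[
x_i^k=G_iz^k-\rho\big(T_i(G_iz^k)-w_i^k\big),\qquad y_i^k=T_ix_i^k
\]
give $\|b\|\le(\rho^{-1}+L_i)\|a\|$ and $\ip ab\ge(\rho^{-1}-L_i)\|a\|^2$. So \eqref{fresh} holds if $\sup\rho<1/L_i$, and also if backtracking enforces $\ip ab\ge\Delta\|a\|^2$ for a fixed $\Delta>0$.

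Assumptions \ref{assProb} and \ref{assFresh} are in force from now on, and $D=\operatorname{dist}(p^1,\calS)$.

\subsection{Main Results}

The negative result concerns the problem
\begin{equation}\label{quad}
\min_{z\in\R^n}\ \tfrac12\sum_{i<n}z_i^2+\tfrac12\|z-2c\|^2,
\end{equation}
written as \eqref{prob} with $G_iz=z_i$ and $T_i(x)=x$ for $i<n$, and with $T_n(x)=x-2c$.

\begin{theorem}\label{thmFail}
Apply Algorithm~\ref{alg} to \eqref{quad} from $p^1=0$. Use exact backward steps with $\rho=1$ or forward steps with $\rho=\frac12$.
\begin{enumerate}
\item[(a)] Let $n=2$ and $c=(1,1)$, and let the $\beta_k\in(0,1]$ be arbitrary. Then the greedy rule with $A=\emptyset$ and the minimal sign rule both fail.
\item[(b)] Let $n=3$. For every $\beta\in(1,2)$, there is $c\in\R^3$ for which the greedy rule with $A=\emptyset$ and $\beta_k\equiv\beta$ fails.
\end{enumerate}
Here failure means that block $n$ is never processed after iteration $1$, that $g_k\ge c_n>0$ for all $k$, and that $z^k$ and $x_n^k$ converge to points other than the minimizer. No ties occur.
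\end{theorem}

The benchmark for the positive results is the synchronous method, $I_k\equiv\{1,\dots,n\}$, with $\beta_k\ge1$. There \eqref{fresh} gives $\phi_k\ge\sigma g_k^2/\kappa^2$, so $g_k\le\kappa^2\sigma^{-1}\|p^{k+1}-p^k\|$. With Lemma~\ref{lemBasic}(1) below, this yields the usual bound (compare \cite{Mac,JErates})
\[
\sum_{k=1}^\infty g_k^2\le B_{\rm sync}:=\frac{\kappa^4}{\sigma^2}\,\frac{\ob}{2-\ob}\,D^2 .
\]

\begin{theorem}\label{thmSign}
Use the sign rule with $1<\ub\le\beta_k\le\ob<2$, and put $\mu=1-1/\ub$. Then
\[
\sum_{k=1}^\infty g_k^2\le4\,(6/\mu)^8\,B_{\rm sync}.
\]
In particular, $g_k\to0$ and $\min_{k\le K}g_k=o(K^{-1/2})$.
\end{theorem}

We have not optimized the factor $4(6/\mu)^8$. Section~\ref{secA} shows that any valid factor tends to infinity as $\ub\downarrow1$.

\begin{theorem}\label{thmGreedy}
Use the greedy rule, with all choices made measurably. Let the $\beta_k$ have a common distribution on $[1,\ob]$ that is not a point mass, and let $\beta_k$ be independent of everything that precedes step 3 of iteration $k$. Then
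\[
\EE\sum_{k=1}^\infty g_k^2\le CD^2,
\]
where $C$ depends only on $n$, $\kappa$, $\sigma$ and the distribution. In particular, almost surely, $g_k\to0$ and $\min_{k\le K}g_k=o(K^{-1/2})$.
\end{theorem}

\begin{theorem}\label{thmIter}
The following hold in the setting of Theorem~\ref{thmSign}, and almost surely in that of Theorem~\ref{thmGreedy}.
\begin{enumerate}
\item The sequence $(\hat p^k)$ is bounded, and its weak cluster points are in $\calS$.
\item Suppose that $z\mapsto(G_iz)_{i\in E}$ has closed range for every $E\subseteq\{1,\dots,n-1\}$. Then $\hat p^k$ converges weakly to a point of $\calS$, and $p^k-\hat p^k$ converges strongly. The latter limit is zero if every block is processed infinitely often.
\item If every $T_i$ is the subdifferential of a closed proper convex function, then $x_n^k$ converges weakly to a solution of \eqref{prob}. No condition on the ranges is needed.
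\end{enumerate}
\end{theorem}

The proofs of Theorems \ref{thmSign} and \ref{thmGreedy} compare the residual with the offsets of the pairs being discarded. An energy estimate, valid for every selection rule, bounds the discarded offsets by the new ones. Under either rule, the new offsets are bounded in turn by a geometric mean of residuals and step lengths. In the other direction, overrelaxation forces the discarded offsets to be comparable to the residual. This happens at every iteration under the sign rule, and with positive probability in any $n$ consecutive iterations under the greedy rule. Together the two directions give an inequality of the form $\|g\|_K\le C\|g\|_K^{3/4}D^{1/4}$.

\subsection{Preliminary Estimates}

Define
\[
\delta_k=\|p^{k+1}-p^k\|,\qquad \ell_k=2\kappa^2\delta_k,\qquad f_k=\wn{r^k_{I_k}},\qquad o_k=\wn{s^k_{I_{k+1}}}.
\]
Thus $f_k$ measures the fresh pairs of iteration $k$, and $o_k$ measures the old pairs about to be discarded. Finally, let
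\[
\lambda_k=\min\{g_k,o_k\}+f_k+\ell_k .
\]

\begin{lemma}\label{lemBasic}
For any choice of the sets $I_k$:
\begin{enumerate}
\item $\|p^k-p^*\|$ is nonincreasing for each $p^*\in\calS$, and $\sum_k\delta_k^2\le\ob D^2/(2-\ob)$.
\item $\beta_k\phi_k^+=g_k\delta_k$ and $\sum_iq(s_i^k)=\phi_k-\beta_k\phi_k^+$.
\item $g_k\le\wn{r^k}$, $\;\wn{s^k-r^k}\le\ell_k$, and $|g_{k+1}-g_k|\le o_k+f_{k+1}$.
\item $\sigma f_k^2\le2\kappa^2\sum_{i\in I_k}q(r_i^k)$.
\item $\|r_i^k\|\le3\kappa D/\sigma$ for all $i$, and $g_k\le5\sqrt n\,\kappa^2D/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 2 follows from the update; when $g_k=0$, note that $\phi_k=\varphi_k(\hat p^k)=0$. Expanding the square shows that
\begin{equation}\label{fejer}
\|p^{k+1}-p\|^2\le\|p^k-p\|^2-(2/\beta_k-1)\delta_k^2\qquad\text{whenever }\varphi_k(p)\le0,
\end{equation}
which gives part 1. Part 3 follows from Lemmas \ref{lemPlane}(1) and \ref{lemNorm}; for its last inequality, express both gradients through the offsets at $p^{k+1}$. Part 4 follows from \eqref{fresh} and Lemma~\ref{lemNorm}.

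For part 5, let $p^*$ be the projection of $p^1$ onto $\calS$. Take $i\in I_k$, and put $r=r_i^k$ and $\zeta=P_i(p^k-p^*)$, so that $\|\zeta\|\le\kappa D$. The offset at $p^*$ is $r-\zeta$, and its score is nonpositive. By \eqref{expand} and \eqref{fresh},
\[
\sigma\|r\|^2\le\|r\|\|\zeta\|+\tfrac12\|\zeta\|^2,
\]
so $\|r\|\le2\kappa D/\sigma$. Until the block is processed again, its offset moves by at most $2\kappa D\le\kappa D/\sigma$ from this value. The bound on $g_k$ now follows from part 3.
\end{proof}

\subsection{Three Technical Lemmas}

The first lemma is the energy estimate. Define $\bar o_k$ in the same way as $o_k$, but with the second component of $s_n^k$ replaced by zero.

\begin{lemma}\label{lemEnergy}
For any choice of the sets $I_k$ and any $K$,
\begin{equation}\label{energy}
\|\bar o\|_K^2\le2\|f\|_K^2+2\|g\|_K\|\ell\|_K .
\end{equation}
Furthermore, let $\Lambda\ge2\|\ell\|_K$ and $X=\max\{\|g\|_K,\Lambda\}$. If $\|f\|_K^2\le X\Lambda$, then
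\begin{equation}\label{lambda}
\|\lambda\|_K\le6X^{3/4}\Lambda^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
Q_i(a,b)=2\|a\|^2+4\kappa^2\|b\|^2\quad(i<n),\qquad Q_n(a,b)=4\kappa^2\|a\|^2-2\|Ga\|^2 .
\]
Then $0\le Q_i(\zeta)\le2\wn{\zeta}^2$ and $\sum_{i\in I_{k+1}}Q_i(s_i^k)\ge\bar o_k^2$. For the pairs of iteration $k$ and any $p$, Lemma~\ref{lemPlane}(2) gives
\[
\sum_{i=1}^nQ_i(r_i(p))=4\kappa^2\|p-\hat p^k\|^2+2\|u^k\|^2-4\ip{u^k}{G(z-x_n^k)} .
\]
Move $p$ from $p^k$ to $p^{k+1}$. The first term does not increase, by \eqref{fejer} and $\varphi_k(\hat p^k)=0$. The second is constant, and the third increases by at most $4\kappa g_k\delta_k\le2g_k\ell_k$. With $V_0=0$ and $V_k=\sum_{i\notin I_{k+1}}Q_i(s_i^k)\ge0$, we obtain
\[
V_k+\bar o_k^2\le\sum_iQ_i(s_i^k)\le\sum_iQ_i(r_i^k)+2g_k\ell_k\le V_{k-1}+2f_k^2+2g_k\ell_k .
\]
Summing over $k\le K$ proves \eqref{energy}.

We handle the omitted component by truncating it at $g_k$. Let $b^k$ be the second component of $s_n^k$, and put $t_k=\min\{g_k,\sqrt2\|b^k\|\}$. Let $\chi_k=1$ if $n\in I_{k+1}$ and $\chi_k=0$ otherwise. Then
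\begin{equation}\label{split}
\min\{g_k,o_k\}\le\bar o_k+\chi_kt_k .
\end{equation}
Put $e_k=\bar o_{k-1}+f_k+\ell_k$, with $\bar o_0=t_0=0$. We claim that $t_k\le(1-\chi_{k-1})t_{k-1}+e_k$. If $n\in I_k$, then $\sqrt2\|b^k\|\le f_k+\ell_k$. If $n\notin I_k$, then $o_{k-1}=\bar o_{k-1}$, and Lemma~\ref{lemBasic}(3) shows that each argument of the minimum grows by at most $e_k$. This proves the claim.

For nonnegative numbers, $x\le y+e$ implies $x^2-y^2\le2xe$. Since $t_k\le g_k$, it follows that
\[
t_k^2-(1-\chi_{k-1})t_{k-1}^2\le2g_ke_k .
\]
Summing gives $\|\chi t\|_K^2\le2\|g\|_K\|e\|_K$.

Now put $R=(X\Lambda)^{1/2}$, so that $\Lambda\le R\le(XR)^{1/2}$. The hypotheses and \eqref{energy} give $\|f\|_K\le R$, $\|\ell\|_K\le R/2$ and $\|\bar o\|_K\le\sqrt3R$. The sum of these three norms is at most $3.25R$, and it bounds $\|e\|_K$. By \eqref{split},
\[
\|\lambda\|_K\le3.25R+(6.5XR)^{1/2}\le6(XR)^{1/2}.\qedhere
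\]
\end{proof}

The other two lemmas are deterministic statements about the greedy rule with $\beta_k\ge1$. In this case $\sum_iq(s_i^k)\le0$, so
\[
m_k:=-\min_{1\le i\le n}q(s_i^k)\ge0 .
\]
The set $I_{k+1}$ always contains a block that attains this minimum.

\begin{lemma}\label{lemBudget}
Under the greedy rule with $\beta_k\in[1,\ob]$, for every $K$,
\[
\|f\|_K^2\le12n^2\sigma^{-2}\big(\|g\|_K+\|\ell\|_K\big)\|\ell\|_K .
\]
\end{lemma}

\begin{proof}
Put $\psi_k=\sum_{j\in A}q(r_j^k)\ge0$ and $\varepsilon_k=\delta_k(f_k+\ell_k)$. Since $A\subseteq I_k$, \eqref{sens} shows that step $k$ changes the total score of any subset of $A$ by at most $\varepsilon_k$. In particular, any such total is at least $-\varepsilon_k$ after the step.

Let $i\notin A$ be the block selected for iteration $k+1$. If $q(s_i^k)>0$, then all scores outside $A$ are positive, and their sum is at most $\varepsilon_k$. So $q(s_i^k)\le\varepsilon_k$ in every case, and
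\[
m_k\le\max\{-q(s_i^k),\varepsilon_k\}\le-q(s_i^k)+2\varepsilon_k .
\]
Replacing the scores of the blocks in $I_{k+1}$ by their new values gives
\[
\phi_{k+1}\ge\phi_k-2\phi_k^++(\psi_{k+1}-\psi_k-\varepsilon_k)-q(s_i^k).
\]
Combine these two inequalities and sum over $k<K$. Since $\psi_1\le\phi_1$ and $\psi_K\ge0$,
\[
\sum_{k<K}m_k\le2\sum_{k\le K}\phi_k^++3\sum_{k<K}\varepsilon_k .
\]
The new scores of iteration $k+1$ sum to at most $\phi_{k+1}+nm_k$, and those of iteration $1$ sum to $\phi_1$. Also $2\kappa^2\phi_k^+\le g_k\ell_k$ and $2\kappa^2\varepsilon_k=\ell_k(f_k+\ell_k)$. Lemma~\ref{lemBasic}(4) therefore yields
\[
\sigma\|f\|_K^2\le3n\|\ell\|_K\big(\|g\|_K+\|\ell\|_K+\|f\|_K\big).
\]
To finish, use $3n\|\ell\|_K\|f\|_K\le\frac\sigma2\|f\|_K^2+\frac{9n^2}{2\sigma}\|\ell\|_K^2$ and $n/\sigma\ge2$.
\end{proof}

The third lemma shows that stale blocks can remain hidden for $n$ iterations only if some step nearly cancels their total score.

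\begin{lemma}\label{lemWindow}
Use the greedy rule with all $\beta_j\in[1,\ob]$. Let $\theta\in(0,1]$ and $\eta=\sigma\theta^n/(8n^2)$. Fix $k$ and define
\[
W=\{k,\dots,k+n-1\},\qquad \calL=\{i:\wn{r_i^k}>\eta g_k\},\qquad \Phi_j=\sum_{i\in\calL}q(r_i^j).
\]
If
\begin{equation}\label{generic}
|\Phi_j-\beta_j\phi_j^+|\ge2\theta\max\{|\Phi_j|,\phi_j^+\}\qquad\text{for all }j\in W,
\end{equation}
then $\sum_{j\in W}\lambda_j\ge\eta g_k/2$.
\end{lemma}

\begin{proof}
Suppose that $\sum_{j\in W}\lambda_j<\eta g_k/2$. Then $g_k>0$. The set $\calL$ is nonempty, because $g_k\le\wn{r^k}$ and $\sqrt n\,\eta<1$.

\smallskip\noindent\emph{Part 1. No block of $\calL$ is processed.}
We show by induction that $g_j>g_k/2$ and $\min\{g_j,o_j\}=o_j$ for $j\in W$. If this holds at the earlier indices, Lemma~\ref{lemBasic}(3) gives $g_j\ge g_k-\sum_{l\in W}\lambda_l>g_k/2$. Since $\min\{g_j,o_j\}\le\lambda_j<g_k/2$, the minimum is $o_j$.

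As long as a block $i\in\calL$ has not been reprocessed, $\wn{s_i^j}>\eta g_k-\sum_{l\in W}\ell_l>\eta g_k/2>o_j$. Hence $\calL\cap I_{j+1}=\emptyset$ for all $j\in W$. In particular, $\calL\cap A=\emptyset$.

\smallskip\noindent\emph{Part 2. The lowest score dominates the earlier steps.}
Let $j\in W$. Each $i\notin\calL$ has $\wn{r_i^j}\le3\eta g_k/2$, whether or not it has been reprocessed since iteration $k$. Also $g_k\delta_j\le2g_j\delta_j\le4\phi_j^+$. By \eqref{sens}, step $j$ changes the total score outside $\calL$ by at most
\[
2\sqrt n\,\eta g_k\delta_j\le8\sqrt n\,\eta\,\phi_j^+\le\theta\phi_j^+ .
\]
The sum of all scores changes by $-\beta_j\phi_j^+$. Part 1 and \eqref{generic} thus give
\[
|\Phi_{j+1}|\ge\theta\max\{|\Phi_j|,\phi_j^+\}.
\]
The scores $q(s_i^j)$ are at least $-m_j$ and have a nonpositive sum, so $|\Phi_{j+1}|\le nm_j$. Hence $\phi_l^+\le n\theta^{-n}m_j$ for $k\le l\le j$. With $\Delta_j=\sum_{l=k}^j\delta_l$, we obtain
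\begin{equation}\label{dominate}
g_k\Delta_j\le4n^2\theta^{-n}m_j .
\end{equation}

\smallskip\noindent\emph{Part 3. Contradiction.}
At most $n-1$ blocks lie outside $\calL$, and $W$ has $n$ elements. So there is $j\in W$ such that every block of $I_{j+1}$ has already been processed at one of the iterations $k+1,\dots,j$. Choose $i\in I_{j+1}$ with $q(s_i^j)=-m_j$. Then $s_i^j=r+\zeta$, where $r$ satisfies \eqref{fresh} and $\|\zeta\|\le\kappa\Delta_j$. By \eqref{expand},
\[
-m_j\ge\sigma\|r\|^2-\|r\|\|\zeta\|-\tfrac12\|\zeta\|^2\ge-\frac{\|\zeta\|^2}{2\sigma}.
\]
Using $2\kappa^2\Delta_j\le\eta g_k/2$ and then \eqref{dominate},
\[
m_j\le\frac{\kappa^2\Delta_j^2}{2\sigma}\le\frac{\eta g_k\Delta_j}{8\sigma}\le\frac{m_j}{16}.
\]
Thus $m_j=0$, and all scores $q(s_i^j)$ vanish. The tie rule now selects a least recently processed block outside $A$. The blocks of $\calL$ have not been processed after iteration $k$, so neither has the selected block. This contradicts the choice of $j$.
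\end{proof}

\subsection{Proof of Theorem \ref{thmSign}}

Under the sign rule, all scores $q(r_i^k)$ are nonnegative, and those with $i\notin I_k$ are positive. By Lemma~\ref{lemBasic}(2,4),
\begin{equation}\label{signbudget}
\sigma f_k^2\le2\kappa^2\phi_k\le g_k\ell_k .
\end{equation}
If $\phi_k=0$, then every block is in $I_k$ and has zero offset by \eqref{fresh}, so $g_k=0$. Thus $g_k>0$ implies $\delta_k>0$.

After step $k$ the scores sum to $-(\beta_k-1)\phi_k$, and those outside $I_{k+1}$ are positive. Applying \eqref{sens} with $\zeta_i=s_i^k$ and $h=p^k-p^{k+1}$, we get
\[
\mu g_k\delta_k\le(\beta_k-1)\phi_k\le\sum_{i\in I_{k+1}}\big(q(r_i^k)-q(s_i^k)\big)\le\delta_k(o_k+\ell_k).
\]
So $\mu g_k\le o_k+\ell_k$ for every $k$. Since $\mu\le1$, this implies $\mu g_k\le\lambda_k$.

Fix $K$ and take $\Lambda=\|\ell\|_K/\sigma$. By \eqref{signbudget}, Lemma~\ref{lemEnergy} applies. Either $\|g\|_K\le\Lambda$, or $\mu\|g\|_K\le6\|g\|_K^{3/4}\Lambda^{1/4}$. In both cases $\|g\|_K\le(6/\mu)^4\Lambda$. Lemma~\ref{lemBasic}(1) gives $\Lambda^2\le4B_{\rm sync}$, which proves the bound. Finally, $\frac K2\min_{k\le K}g_k^2\le\sum_{k>K/2}g_k^2\to0$. \qed

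\subsection{Proof of Theorem \ref{thmGreedy}}

The distribution gives probability at least some $\varpi>0$ to each of two intervals at a distance $16\theta\in(0,1]$ from each other. We claim that
\[
\mathbb P\big(|t-\beta_js|\ge2\theta\max\{|t|,s\}\big)\ge\varpi\qquad\text{for all }t\in\R,\ s\ge0 .
\]
The case $s=0$ is trivial, so scale to $s=1$. If $|t|\ge4$, then $|t-\beta_j|\ge|t|/2$ always. If $|t|<4$, one of the two intervals is at distance at least $8\theta$ from $t$. This proves the claim.

In Lemma~\ref{lemWindow}, the set $\calL$ is determined before $\beta_k$ is drawn, and $\Phi_j$ and $\phi_j$ are determined before $\beta_j$ is drawn. Conditionally on everything preceding $\beta_k$, the event \eqref{generic} therefore has probability at least $\varpi^n$. The lemma gives
\[
\varpi^n\,\EE g_k^2\le4n\eta^{-2}\sum_{j=k}^{k+n-1}\EE\lambda_j^2 .
\]
Hence $\EE\|g\|_K^2\le C_1\EE\|\lambda\|_{K+n}^2$, where $C_1=4n^2\eta^{-2}\varpi^{-n}$.

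By Lemmas \ref{lemBasic}(1,5) and \ref{lemBudget}, there is a deterministic $\Lambda=C_2D$, with $C_2$ depending only on $n,\kappa,\sigma,\ob$, that bounds every $g_k$ and satisfies the hypotheses of Lemma~\ref{lemEnergy} for every $K$. Let $X=\max\{\|g\|_{K+n},\Lambda\}$. This random variable is bounded, and $X^2\le\|g\|_K^2+n\Lambda^2$. By \eqref{lambda} and Jensen's inequality,
\[
\EE X^2\le n\Lambda^2+36C_1\Lambda^{1/2}(\EE X^2)^{3/4}.
\]
Thus $\EE X^2\le\max\{2n,(72C_1)^4\}\Lambda^2$. Let $K\to\infty$. \qed

\subsection{Proof of Theorem \ref{thmIter}}

Fix a run with $\sum_kg_k^2<\infty$. By \eqref{signbudget} or Lemma~\ref{lemBudget}, and then by \eqref{energy}, the sequences $f$ and $\bar o$ are square-summable too. Put $d^k=p^k-\hat p^k$.

\smallskip\noindent\emph{Part 1.}
Lemmas \ref{lemPlane}(2) and \ref{lemBasic}(1,5) show that $d^k$ and $\hat p^k$ are bounded. Since $g_k\to0$, Fact~\ref{factACS} applies to every weakly convergent subsequence of $(\hat p^k)$.

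We also record that
\begin{equation}\label{opial}
\ip{p^k}{p'-p''}\ \text{ converges for all }p',p''\in\calS,
\end{equation}
because $\|p^k-p'\|^2-\|p^k-p''\|^2$ does.

\smallskip\noindent\emph{Part 2.}
By Lemma~\ref{lemPlane}(2), each block contributes one component of $d^k$, and processing the block replaces only that component. Together with \eqref{fejer} for $p=\hat p^k$, this gives
\[
\|d^{k+1}\|^2\le\|d^k\|^2+f_{k+1}^2,\qquad \|d^{k+1}-d^k\|\le\delta_k+\bar o_k+f_{k+1}.
\]
Hence $\|d^k\|$ converges and $d^{k+1}-d^k\to0$. The same lemma gives
\begin{equation}\label{reset}
\|P_id^k\|\le f_k+g_k\qquad\text{for }i\in I_k .
\end{equation}

For $E\subseteq\{1,\dots,n\}$, call $[k_1,k_2]$ an \emph{$E$-interval} if $I_k\subseteq E$ for $k_1<k\le k_2$. We prove by induction on $|E|$ that $\|d^{k_2}-d^{k_1}\|=o(1)$ over $E$-intervals. Here $o(1)$ denotes a bound that tends to zero as $k_1\to\infty$, uniformly in $k_2$. For $E=\emptyset$ we have $k_1=k_2$, and there is nothing to prove.

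Take an $E$-interval. By the induction hypothesis, we may assume that each $i\in E$ is processed at some iteration in $(k_1,k_2]$. Given $k\in[k_1,k_2]$ and $i\in E$, let $l$ be the last such iteration up to $k$ or, if there is none, the first after $k$. Then $[l,k]$ or $[k,l-1]$, respectively, is an $(E\setminus\{i\})$-interval, so $\|d^k-d^l\|=o(1)$. By \eqref{reset}, $\|P_id^k\|=o(1)$ for all $i\in E$ and $k\in[k_1,k_2]$.

The map $(P_i)_{i\in E}$ has closed range. If $n\notin E$, this is immediate from the hypothesis. If $n\in E$, it reduces to closedness of the range of $(w_j)_{j\notin E}\mapsto\sum_{j\notin E}G_j^*w_j$, which is the adjoint of a map with closed range. Let $N$ be the kernel of $(P_i)_{i\in E}$ and $\Pi$ the orthogonal projector onto $N$. It follows that $\|d^k-\Pi d^k\|=o(1)$ throughout the interval.

Now let $h\in N$. Lemma~\ref{lemPlane}(1) at $p=0$ gives
\[
\ip{\nabla\varphi_k}{h}=\sum_{i\notin E}\ip{J(-x_i^k,y_i^k)}{P_ih},
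\]
which is constant on the interval. So is $\ip{\hat p^k}{h}$, since the components of $h$ that are paired with blocks of $E$ vanish. Therefore
\[
\Pi d^k=\Pi d^{k_1}-\Big(\sum_{j=k_1}^{k-1}\alpha_j\Big)\Pi\nabla\varphi_{k_1}.
\]
These points move along a line in steps of length $o(1)$. Some $d^k$ in the interval is thus within $o(1)$ of the midpoint of $d^{k_1}$ and $d^{k_2}$. Since $\|d^k\|$ converges,
\[
\|d^{k_2}-d^{k_1}\|^2=2\|d^{k_1}\|^2+2\|d^{k_2}\|^2-4\big\|\tfrac12(d^{k_1}+d^{k_2})\big\|^2=o(1).
\]
This completes the induction.

The case $E=\{1,\dots,n\}$ says that $(d^k)$ is Cauchy. By \eqref{opial}, $\ip{\hat p^k}{p'-p''}$ then converges for any two weak cluster points $p',p''$ of $(\hat p^k)$, which forces $p'=p''$. If every block is processed infinitely often, \eqref{reset} shows that every $P_i$ annihilates $\lim d^k$, so this limit is zero.

\smallskip\noindent\emph{Part 3.}
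By Fenchel--Rockafellar duality, the nonempty set $\calS$ is the product of the primal and dual solution sets. Let $z'$ and $z''$ be weak cluster points of $(x_n^k)$. Both are primal solutions by part 1. Pairing them with a common dual solution in \eqref{opial} shows that $\ip{z^k}{z'-z''}$ converges.

If block $n$ is processed finitely often, then $x_n^k$ is eventually constant. Otherwise, let $l(k)\to\infty$ be the last iteration up to $k$ that processes it. Then $\|x_n^k-z^{l(k)}\|\le f_{l(k)}\to0$, so $\ip{x_n^k}{z'-z''}$ converges. In both cases $z'=z''$. \qed

\section{Counterexamples}

We now prove Theorem~\ref{thmFail}. On problem \eqref{quad}, the backward step with $\rho=1$ and the forward steps with $\rho=\frac12$ produce the same pairs. Iteration $1$ gives $(x_i,y_i)=(0,0)$ for $i<n$, $(x_n,y_n)=(c,-c)$, and $\phi_1=\|c\|^2$.

Suppose that block $n$ has not been processed again. By induction, $z_i^k=w_i^k$ and $x_i^k=y_i^k$ for $i<n$, and processing block $i$ sets $x_i^k=z_i^k$. Indeed, with $\xi_i^k=c_i-x_i^k$ we have $u^k=-\xi^k$ and $v^k=-(\xi^k,c_n)$, so $z_i$ and $w_i$ receive the same increment. Thus
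\begin{equation}\label{dyn}
g_k^2=2\|\xi^k\|^2+c_n^2,\qquad z_i^{k+1}=z_i^k+\alpha_k\xi_i^k\quad(i<n),\qquad z_n^{k+1}=z_n^k+\alpha_kc_n .
\end{equation}
The score of block $i<n$ is $-(z_i-x_i)^2$, and that of block $n$ is
\[
\Psi(z)=\sum_{i<n}(c_i-z_i)^2+c_n(c_n-z_n).
\]

It suffices to find runs without ties in which $c_n>0$ and $\Psi(z^k)>0$ for all $k$. In such a run block $n$ is never selected, so $x_n^k\equiv c$ and $g_k\ge c_n$. Boundedness of $z_n^k$ gives $\sum_k\alpha_k<\infty$. Since $g_k$ is bounded, $z^k$ converges, and $\Psi\ge0$ at its limit. The minimizer $(c_1,\dots,c_{n-1},2c_n)$ differs from $c$ and has $\Psi=-c_n^2<0$.

\subsection{Failure without Overrelaxation}\label{secA}

Let $n=2$, $c=(1,1)$ and $\beta_k\in(0,1]$. Suppose that block $1$ is processed at iteration $k$, that $\xi_1^k>0$ and $z_2^k\ge0$, and that $\Psi(z^k)>0$. All of this holds for $k=1$. Then
\[
0<\phi_k=(\xi_1^k)^2+1-z_2^k<g_k^2,
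\]
so $0<\alpha_k<1$. After the step, block $1$ has score $-(\alpha_k\xi_1^k)^2<0$. The two scores sum to $(1-\beta_k)\phi_k\ge0$, so $\Psi(z^{k+1})>0$. Both rules choose $I_{k+1}=\{1\}$, and $\xi_1^{k+1}=(1-\alpha_k)\xi_1^k>0$. Induction proves Theorem~\ref{thmFail}(a). \qed

\medskip
At $\beta_k\equiv1$ these selections are decided by strict inequalities. For any $K$, the first $K$ of them therefore persist for constant $\beta>1$ close to $1$, and then $\|g\|_K^2\ge K$. Hence the factor in Theorem~\ref{thmSign} must tend to infinity as $\ub\downarrow1$.

The same formulas show that overrelaxation does not restore the coverage condition. For $c=(1,0)$ and any $\beta_k\in(0,2)$, we get $\alpha_k=\beta_k/2$ and $\Psi(z^k)=(1-z_1^k)^2>0$. So block $2$ is processed exactly once, even in the settings of Theorems \ref{thmSign} and \ref{thmGreedy}.

\subsection{Failure of the Greedy Rule with Constant Overrelaxation}

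Fix $\beta\in(1,2)$ and put
\[
\varepsilon=\frac{\beta-1}{2\beta}<\frac14,\qquad \nu=1-\frac\beta2,\qquad c=(1,\tau,\sqrt Y).
\]
Here $\tau\in(0,\varepsilon\nu/2)$ is small, and $Y>0$ will be found by nested intervals.

Consider the auxiliary run that processes block $1$ at even iterations and block $2$ at odd iterations $k\ge3$, and that uses $\alpha_k=\beta\phi_k/g_k^2$ whatever the sign of $\phi_k$. Formulas \eqref{dyn} remain valid, and each $\alpha_k$ is continuous in $Y>0$.

Let $i$ be the block due at iteration $k+1$, let $i'=3-i$, and put $\alpha_0=0$. After step $k$, these blocks have scores $-M_k$ and $-M_k'$, where
\[
M_k=(\xi_i^k)^2(\alpha_{k-1}+\alpha_k)^2,\qquad M_k'=(\xi_{i'}^k)^2\alpha_k^2 .
\]
Processing block $i$ resets its score to zero and multiplies $\xi_i$ by $1-\alpha_{k-1}-\alpha_k$. Therefore
\begin{equation}\label{rec}
\phi_{k+1}=M_k-(\beta-1)\phi_k=M_k-2\varepsilon g_k^2\alpha_k,\qquad \Psi(z^{k+1})=\phi_{k+1}+M_k' .
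\end{equation}
We will choose $Y$ so that
\begin{equation}\label{goal}
\varepsilon>\alpha_2>\alpha_3>\dots>0 .
\end{equation}
Then $\Psi(z^k)>0$ for all $k$. Moreover, $M_1=\alpha_1^2>\tau^2\alpha_1^2=M_1'$, and $M_k>2\varepsilon g_k^2\alpha_k\ge M_k'$ for $k\ge2$. So the auxiliary run is the greedy run, it has no ties, and it fails.

Put $U_2=\varepsilon$ and $U_k=\alpha_{k-1}$ for $k\ge3$. We construct compact intervals $\calY_2,\calY_3,\dots$ in $(0,\infty)$, each contained in the interior of the preceding one, such that
\begin{itemize}
\item $\alpha_k=0$ at one endpoint of $\calY_k$ and $\alpha_k=U_k$ at the other;
\item $0<\alpha_k<U_k$ in the interior of $\calY_k$.
\end{itemize}
Any $Y$ in their intersection satisfies \eqref{goal}.

To obtain $\calY_k$, it is enough to have an interval in whose interior $U_k>0$, with $\alpha_k>U_k$ at one end and $\alpha_k<0$ at the other. Starting from the former end, take the first zero of $\alpha_k$ and the last point before it at which $\alpha_k=U_k$.

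\smallskip\noindent\emph{Part 1. The first interval.}
Let $S=1+\tau^2$. Then $\alpha_1=\beta(S+Y)/(2S+Y)$ increases from $\beta/2$ at $Y=0$ to $1$ at $Y_0=S(2-\beta)/(\beta-1)$. Also
\[
\phi_2=(1-\alpha_1)^2S+(1-\alpha_1)Y-\tau^2\alpha_1^2,\qquad g_2^2=2(1-\alpha_1)^2+2\tau^2+Y,
\]
so $\alpha_2$ is continuous on $[0,Y_0]$. At $Y_0$ we have $\phi_2=-\tau^2<0$. At $Y=0$ we have $\alpha_2\to\beta/2>\varepsilon$ as $\tau\to0$. For small $\tau$, this gives $\calY_2\subset(0,Y_0)$.

\smallskip\noindent\emph{Part 2. At the endpoint of $\calY_k$ where $\alpha_k=U_k$, we have $\alpha_{k+1}<0$.}
For $k\ge3$ we have $\alpha_k=\alpha_{k-1}\in(0,\varepsilon)$ there. Hence
\[
M_k=4(\xi_i^k)^2\alpha_k^2\le2g_k^2\alpha_k^2<2\varepsilon g_k^2\alpha_k,
\]
and \eqref{rec} gives $\phi_{k+1}<0$.

For $k=2$, note that $\alpha_1\le\beta/2+Y/2$. So either $Y\ge\nu$ or $1-\alpha_1\ge\nu/2$, and in both cases $g_2^2\ge\nu^2/2$. Since $\alpha_2=\varepsilon$, we get $M_2\le4\tau^2<\varepsilon^2\nu^2\le2\varepsilon g_2^2\alpha_2$.

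\smallskip\noindent\emph{Part 3. At the endpoint of $\calY_k$ where $\alpha_k=0$, we have $\alpha_{k+1}>0=U_{k+1}$.}
There $\phi_{k+1}=(\xi_i^k\alpha_{k-1})^2$ with $\alpha_{k-1}>0$, so we need only $\xi_i^k\ne0$. The number $\xi_i^k$ is $c_i$ times a product of factors $1-\alpha_{l-1}-\alpha_l$ with $1\le l\le k-2$. The factor with $l=1$ is positive because $Y<Y_0$. Those with $l\ge3$ are positive because $\varepsilon<\frac14$.

The factor with $l=2$ occurs only when $k\ge4$, and then $Y\in\calY_4$ and $\phi_4\ge0$. Suppose it vanishes, that is, $\alpha_1+\alpha_2=1$. At iterations $2$ and $3$ we then have $\xi_1=\alpha_2$. After step $2$ we have $c_1-z_1=\alpha_2(1-\alpha_2)$, $z_2=c_2$ and $z_3=c_3$. Thus
\[
\phi_3=\alpha_2^2(1-\alpha_2)^2-\alpha_2^4=\alpha_2^2(1-2\alpha_2).
\]
Using $0<\alpha_3<\alpha_2<\varepsilon$ and $(\beta-1)(1-2\varepsilon)=2\varepsilon$, we obtain
\[
\phi_4=\alpha_2^2(\alpha_2+\alpha_3)^2-(\beta-1)\phi_3\le\alpha_2^2(4\varepsilon^2-2\varepsilon)<0,
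\]
a contradiction.

Parts 2 and 3 produce $\calY_{k+1}$ from $\calY_k$. This completes the proof of Theorem~\ref{thmFail}(b). \qed

\end{document}
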